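# How Independently Must Labels Go Missing? Matching Bounds for Non-Decomposable Multilabel Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schultheis and Babbar (2021) derived the unique unbiased estimator of any multilabel loss when labels go missing independently at known rates. This paper determines how far the independence assumption can be weakened. If the missing-label pattern is only $k$-wise independent, then the risk is determined by the observed distribution exactly when the loss has degree at most $k$ in the labels. For every bounded metric that depends only on the correct predictions and the number of missed labels, we characterize the error that remains with unlimited data. Up to constant factors in the error and in $k$, and an exponentially small term, it is the error of a *local* polynomial approximation. In particular, with $l$ labels of propensity $p\le 1/2$, determining recall to accuracy $\varepsilon$ takes independence of order $\Theta(\min\{l,\sqrt{l\log(1/\varepsilon)},\,p^{-1}\log(1/\varepsilon)\})$. The lower bounds hold for all estimators and all sample sizes, and the upper bounds are attained by surrogate losses. When only label-wise propensities are known, we find the exact limiting ambiguity of recall@1, which is at least $2/3$ for $p\le1/2$.

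## 1 Introduction

In extreme multilabel classification, annotators record only some of the labels that apply to an instance. The usual correction assigns each label a *propensity*, its probability of being recorded when relevant (Jain et al., 2016). This is enough for metrics that are sums over labels, such as precision. Recall divides by the number of relevant labels, so it also depends on how labels go missing jointly.

Schultheis and Babbar (2021) write the observed label vector as the product of the true one and a random mask. They give an unbiased estimator for an arbitrary multilabel loss and prove it unique. Their derivation uses two kinds of independence: the mask is independent of the data, and its coordinates are mutually independent. The second is doubtful in practice, since entering one tag reminds an annotator of others. Schultheis et al. (2022) make this point and give a two-label example in which label-wise propensities admit no unbiased surrogate.

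That example leaves the size of the problem open. The unavoidable bias might be negligible, or an estimator that is not an average of per-instance terms might remove it. A little more knowledge, such as pairwise independence, might also suffice. We study these questions in the hierarchy of $k$-wise independent masks, which runs from label-wise propensities at $k=1$ to mutual independence at $k=l$.

Under $k$-wise independence, every polynomial of degree $k$ in the true labels has an unbiased estimate. One can therefore approximate the loss by a polynomial, but for recall this needs degree about $\sqrt l$ even at constant accuracy. Limited independence also makes the number of observed labels concentrate, which locates the number of true labels within a window. We show that it suffices to approximate the loss on each window separately, and that no method can do essentially better.

The results are the following.

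1. **Identifiability.** An exchange construction moves a perturbation between the labels and the mask without changing the observed distribution (Lemma 3). It shows that only losses of degree at most $k$ are identified (Theorem 4).
2. **Matching bounds.** For every top-$t$ loss, local polynomial approximation gives both a lower bound for all estimators and a matching surrogate loss (Theorem 7). This determines the order of independence needed for recall, the F-measure and the Jaccard index (Corollary 8).
3. **An exact constant.** For $k=1$, we determine the limiting ambiguity of recall@1 at every propensity and give an optimal surrogate in closed form (Theorem 9).

## 2 Notation and Setting

We identify $\mathbf y\in\{0,1\}^l$ with a subset of $[l]$ and write $|\mathbf y|$ for its size. True labels are $\mathbf Y^*$, observed labels are $\mathbf Y$, and $\odot$ is the coordinatewise product. The letter $C$ denotes universal constants that may change between occurrences.

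**Definition 1 ($k$-wise Masking Model).** Let $p_1,\dots,p_l\in(0,1)$ be known and let $k\ge1$. We observe $\mathbf Y=\mathbf M\odot\mathbf Y^*$, where the mask $\mathbf M\in\{0,1\}^l$ is independent of features and labels, and
$$\mathbb E\prod_{j\in I}M_j=\prod_{j\in I}p_j\qquad\text{for all }|I|\le k.$$
We call such a mask *$k$-wise independent*. Its law is otherwise unknown.

We fix the prediction and write the loss as $f^*(\mathbf y)$. The lower bounds then hold already for constant features. The upper bounds hold for each true label vector, so they extend to any classifier by conditioning on the features.

**Definition 2 (Ambiguity and Bias).** The *ambiguity* $A_k(f^*)$ is the supremum of
$$|\mathbb Ef^*(\mathbf Y^*_+)-\mathbb Ef^*(\mathbf Y^*_-)|$$
over pairs of $k$-wise masking models with the same law of observed labels. The *least bias* is
$$B_k(f^*)=\inf_g\ \sup_{\mathbf y,\mathbf M}\ |\mathbb E g(\mathbf M\odot\mathbf y)-f^*(\mathbf y)|,$$
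where $g:\{0,1\}^l\to\mathbb R$ is a surrogate loss and $\mathbf M$ ranges over $k$-wise independent masks.

No amount of data separates two models with the same observed law. Every estimator of the risk therefore has worst-case expected absolute error at least $A_k/2$, at every sample size. A surrogate has the same mean in both models, so
$$A_k\le 2B_k. \tag{1}$$
Both quantities are nonincreasing in $k$. Restricting $f^*$ by fixing some labels cannot increase $A_k$, since we can give those labels independent masks in both models.

Let $E_k(f^*)$ be the least uniform error in approximating $f^*$ by a polynomial of degree at most $k$. For a univariate function $\varphi$ and a finite set $W$, define $E_k(\varphi;W)$ in the same way, with value zero for empty $W$.

For a signed measure $\Delta$, write $\|\Delta\|$ for the sum of its absolute masses and $\langle\Delta,f\rangle$ for the integral of $f$. By linear programming duality, a positive approximation error of $f$ equals $\langle\Delta,f\rangle$ for some $\Delta$ with $\|\Delta\|=1$ that annihilates all polynomials of the given degree. We call this $\Delta$ a *dual witness*.

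## 3 Identifiability for General Multilabel Losses

### 3.1 Exchanging Labels and Masks

For signed measures $\alpha,\beta$ on $\{0,1\}^l$, let $\alpha*\beta$ be the image of $\alpha\otimes\beta$ under $\odot$. This product is commutative and associative. Its identity is the point mass $\delta_{\mathbf 1}$ at the all-ones vector, and $|\alpha*\beta|\le|\alpha|*|\beta|$ pointwise. The moments $\langle\alpha,\prod_{j\in I}y_j\rangle$ multiply under $*$. Labels with law $\pi$ and a mask with law $\nu$ give the observed law $\pi*\nu$.

**Lemma 3 (Exchange).** Let $\|\Delta\|\le1$, and let $\Delta$ annihilate all polynomials of degree at most $k$. If some $k$-wise independent mask law $\nu$ satisfies $|\nu*\Delta|\le4\nu$ pointwise, then
$$A_k(f^*)\ge\tfrac14|\langle\Delta,f^*\rangle|.$$

*Proof.* Choose a probability measure $\rho\ge|\Delta|$ and put $\beta=\frac34\sum_{j\ge0}4^{-j}\rho^{*j}$. This is a probability measure with $\beta(\mathbf 1)\ge3/4$ and $|\beta*\Delta|\le\beta*\rho\le4\beta$.

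Let $F(\mathbf z)=\langle\delta_{\mathbf z}*\Delta,f^*\rangle$, and choose $\mathbf z$ to maximize $|F|$. Define
$$\pi_\pm=\delta_{\mathbf z}*\beta*(\delta_{\mathbf 1}\pm\Delta/4),\qquad \nu_\pm=\nu*(\delta_{\mathbf 1}\pm\Delta/4).$$
All four measures are nonnegative. The factors $\delta_{\mathbf 1}\pm\Delta/4$ have all moments of order at most $k$ equal to one, including the total mass. Thus $\pi_\pm$ are probability measures and $\nu_\pm$ are $k$-wise independent mask laws.

By commutativity, $\pi_+*\nu_-=\pi_-*\nu_+$, so the observed laws coincide. The risks differ by
$$\frac12\Big|\sum_{\mathbf z'}\beta(\mathbf z')F(\mathbf z\odot\mathbf z')\Big|\ge\frac12\Big(\frac34-\frac14\Big)|F(\mathbf z)|\ge\frac14|F(\mathbf 1)|.\qquad\blacksquare$$

### 3.2 The Degree Criterion

**Theorem 4 (Identifiability).** For every loss and every propensity vector,
$$\frac14\prod_{j=1}^l(1-p_j)\;E_k(f^*)\le A_k(f^*)\le2B_k(f^*)\le2E_k(f^*).$$
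In particular, the observed law always determines the risk if and only if the multilinear polynomial representing $f^*$ has degree at most $k$.

*Proof.* For the upper bound, take a best multilinear approximation of degree $k$ and replace each $y_j$ by $y_j/p_j$. The result is an unbiased estimate of that approximation.

For the lower bound, let $\mu$ be the mutually independent mask law and let $\gamma=\prod_j(1-p_j)$. For every $\mathbf z$ we have $\mu*\delta_{\mathbf z}\le\mu/\gamma$. If $\Delta$ is a dual witness for $E_k(f^*)$, then $|\mu*(\gamma\Delta)|\le\mu$, and Lemma 3 applies to $\gamma\Delta$. $\blacksquare$

For $k=1$, the identified losses are exactly the decomposable ones. Recall@1, the function $y_1/|\mathbf y|$ with $0/0=0$, has leading coefficient $(-1)^{l-1}/l$. Even $(l-1)$-wise independence therefore fails to identify it exactly.

The two sides of Theorem 4 can differ by a factor exponential in $l$. The next section closes this gap for the usual top-$t$ metrics.

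## 4 Matching Bounds for Top-$t$ Losses

### 4.1 Local Polynomial Approximation

In this section all propensities equal $p\le1/2$. Let $S$ be the set of predicted labels, and put $t=|S|$ and $s=l-t$.

**Definition 5 (Top-$t$ Loss).** A *top-$t$ loss* has the form
$$f^*(\mathbf y)=\varphi_J(K),\qquad J=\mathbf y\cap S,\quad K=|\mathbf y\setminus S|,$$
with arbitrary functions $\varphi_J:\{0,\dots,s\}\to[0,1]$.

This includes recall@$t$, nDCG@$t$, average precision at $t$, the instance-wise F-measure, the Jaccard index and subset accuracy.

Of the $K$ missed labels, about $pK$ are observed. The square root of the observed number has fluctuations of at most constant order, so we measure windows on that scale.

**Definition 6 (Local Approximation Error).** For $a\ge0$ and $u>0$, let
$$W(a,u)=\{K\in\mathbb N_0:\ a\le\sqrt{pK}\le a+u\}.$$
For a top-$t$ loss, define
$$\omega(n,u)=\max_J\ \sup_{a\ge0}\ E_n\big(\varphi_J;\,W(a,u)\cap[0,s]\big),\qquad \omega_k=\omega(k,\sqrt k).$$

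**Theorem 7 (Characterization).** There is a universal constant $C_0$ such that, for every $l$, every $p\le1/2$, every top-$t$ loss and every $k\ge1$,
$$A_k\ \ge\ \tfrac14\,\omega(150k,\sqrt k)\ \ge\ \tfrac14\,(\omega_{k'}-e^{-k})\qquad\text{for all }k'\ge C_0k, \tag{2}$$
$$\tfrac12A_{k'}\ \le\ B_{k'}\ \le\ \omega_k+e^{-k}\qquad\text{for all }k'\ge C_0(k+t). \tag{3}$$

*Proof.* For (2), we take a dual witness on one window and construct a mask to which Lemma 3 applies. For (3), we smooth the loss, approximate the smoothed loss very accurately on each window, and let the observed count select which polynomial to estimate. The complete proof is in Appendix B. $\blacksquare$

The lower bound uses masks independent of the true labels. The upper bound also allows the mask law to depend on features and labels, provided it is conditionally $k$-wise independent with the given propensities. Up to the constants in Theorem 7, the first kind of independence mentioned in the introduction thus gives no further help.

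**Sparse labels.** If at most $s_0\le s$ relevant labels can lie outside $S$, the same proof applies with $s_0$ in place of $s$.

**Unequal propensities.** Multiplying a mask by a further, mutually independent mask preserves $k$-wise independence. Hence (2) also holds when all $p_j\le p$. Likewise (3) holds when all $p_j\ge p$, by averaging the surrogate over the extra thinning.

### 4.2 Examples

**Corollary 8 (Recall, F-measure and Jaccard Index).** Fix $t\ge1$ and let $f^*$ be recall, the $F_1$-measure or the Jaccard index. For $s\ge1$, $p\le1/2$ and $0<\varepsilon\le\varepsilon_0(t)$, the least $k$ with $A_k\le\varepsilon$ is
$$\Theta\Big(\min\Big\{s,\ \sqrt{s\log(1/\varepsilon)},\ \frac{\log(1/\varepsilon)}p\Big\}\Big).$$
The same holds for the least $k$ with $B_k\le\varepsilon$. The implied constants depend only on $t$.

The proof is in Appendix A. Global polynomial approximation gives the first two terms. The third does not depend on the number of labels. It also shows that, in a large label space, a constant error persists until the order of independence reaches a constant multiple of $1/p$.

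**Training.** The same order is needed to *learn* a prediction whose recall@1 is within $\varepsilon$ of optimal. Take two indistinguishable models on $s$ labels whose values of $\mathbb E[1/(1+K)]$ differ by $A$. Form two disjoint blocks, each with $s$ such labels and one head label, and mask the blocks and heads independently.

An instance chooses one block uniformly. It receives that block's head label and a draw from that block's model. Assign the two models to the two blocks in either order. Both assignments give the same observed law. Within a block the head has the largest recall, and the two heads differ by $A/2$. Every learner therefore has expected regret at least $A/4$ under one assignment. Conversely, maximizing the expected surrogate has regret at most $2B_k$.

## 5 Recall with Label-Wise Propensities

The propensity model used in practice specifies only the marginals of the mask. In this case the constant can be found exactly.

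**Theorem 9 (Exact Ambiguity of Recall@1).** Let all propensities equal $p\in(0,1)$, and put
$$q=1-p,\qquad w=\min\{p,q\},\qquad r=\frac{w}{p^2+w}.$$
For $f^*(\mathbf y)=y_1/|\mathbf y|$ and $l\ge2$,
$$r-\frac1{p(l-1)}\le A_1\le2B_1\le r.$$

*Proof of the upper bound.* Let $K$ and $N$ count the true and observed labels other than label 1. Put $\tau=K/(K+1)$ and $T=N/(N+1)$, so that $f^*=y_1^*(1-\tau)$. Since $N/(K+1)\le T\le\tau$, we have $p\tau\le\mathbb ET\le\tau$.

For $p\le1/2$, take
$$g=\frac{Y_1-T+1/2}{1+p}.$$
The quantity $(1+p)(\mathbb Eg-f^*)-1/2$ equals $-\mathbb ET$ if $y_1^*=0$, and $-1+(1+p)\tau-\mathbb ET$ if $y_1^*=1$. Both lie in $[-1,0]$, so the absolute bias is at most $r/2$.

For $p>1/2$, take
$$g=\frac{pY_1(1-T)-qT+q/2}{p^2+q}.$$
The quantity $(p^2+q)(\mathbb Eg-f^*)-q/2$ equals $-q\,\mathbb ET$ if $y_1^*=0$. If $y_1^*=1$, it equals
$$-q+(p^2+q)\tau-p\,\mathbb E[M_1T]-q\,\mathbb ET.$$
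Since $(p-q)\tau\le\mathbb E[M_1T]\le p\tau$, both expressions lie in $[-q,0]$. The absolute bias is again at most $r/2$.

*Proof of the lower bound.* We may assume $p(l-1)\ge1$. Let $O=\{2,\dots,l\}$. Let $Z$ be a uniformly random subset of $O$ whose size is $p(l-1)$, rounded randomly without changing the mean. Then $Z$ is nonempty and contains each label of $O$ with probability $p$. Put $a=p/(p^2+w)$, so that $r\le a\le1$.

- **First model.** The true set is $\{1\}$, $\{1\}\cup O$ or $O$, with probabilities $r$, $a-r$ and $1-a$. The mask is distributed as $Z$ on $O$, and keeps label 1 independently with probability $p$.
- **Second model.** The true set is $\{1\}\cup Z$ with probability $a$ and is otherwise empty. The mask is $\{1\}$, $\{1\}\cup O$, $O$ or empty, with probabilities $w$, $p-w$, $w$ and $q-w$.

Both masks have all marginals equal to $p$. In both models the observed set is $\{1\}$, $\{1\}\cup Z$ or $Z$ with probabilities $aw$, $a(p-w)$ and $aw$, and is otherwise empty. Recall is at least $r$ in the first model and at most $1/(p(l-1))$ in the second. $\blacksquare$

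At $p=1/2$ and large $l$, the same observed law is compatible with recall near zero and with recall $2/3$. At $p=0.9$ the limiting ambiguity is still about $0.11$.

## 6 Related Work

**Unbiased Estimates with Missing Labels.** Van Rooyen and Williamson (2017) correct losses for a known invertible corruption process. Schultheis and Babbar (2021) compute the correction for independent masks. The closest result to ours is the two-label example of Schultheis et al. (2022), which compares labels that go missing together with labels that go missing complementarily. It rules out an exactly unbiased surrogate at $k=1$. Theorem 4 extends this to all estimators, all losses and all $k$, and Theorems 7 and 9 quantify the remaining error.

**Approximate Inclusion–Exclusion.** Linial and Nisan (1990), Kahn et al. (1996) and Sherstov (2009) ask how well moments up to order $k$ determine the probability of a union or another symmetric event. Their answer is global polynomial approximation, and the upper bound in Theorem 4 is that argument. Here the whole masked distribution is also available, which replaces global approximation by local approximation.

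**Bounded Independence.** Polynomial comparison is the standard way to show that limited independence nearly preserves an expectation (Bazzi, 2009). Derksen et al. (2024) study symmetric tests under bounded uniformity and added noise. Approximate min-wise hashing needs independence of order $\Theta(\log(1/\varepsilon))$ (Indyk, 2001; Pătraşcu and Thorup, 2010), which resembles the last term of Corollary 8. Those works concern a given statistic of the dependent variables. We must instead undo the mask, and our lower bounds cover every statistic. Lemma 12 is a form of the moment bound of Bellare and Rompel (1994).

**Population Recovery and Partial Identification.** Polyanskiy et al. (2017) determine the sample complexity of inverting independent erasures up to logarithmic factors. In that problem the error vanishes as the sample grows. Molinari (2008) gives a general framework for partial identification under incompletely known misclassification. Lemma 3 is in the spirit of the classical examples of non-unique convolution factorizations (Feller, 1971, Chapter XV).

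## 7 Summary and Discussion

The mutual independence behind the general unbiased estimator cannot be weakened if recall is to be recovered exactly. For approximate recovery, a bounded order of independence suffices however large the label space is. The table lists the order needed, with $t$ fixed and $p\le1/2$ in the last row.

| Loss | Accuracy | Necessary and sufficient order |
|---|---|---|
| Decomposable | exact | $1$ |
| Degree $d\ge1$ | exact | $d$ |
| Recall@1 | exact | $l$ |
| Recall, $F_1$, Jaccard at $t$ | $\varepsilon$ | $\Theta(\min\{s,\sqrt{s\log(1/\varepsilon)},\,p^{-1}\log(1/\varepsilon)\})$ |

A reported propensity-scored recall thus rests on assumptions about how groups of about $\min\{\sqrt s,1/p\}$ labels go missing together. By Theorem 9, label-wise propensities alone can leave most of the range $[0,1]$ undetermined.

Theorem 7 fixes the order of independence up to constant factors, which we have not optimized. It does not give matching bounds for widely varying propensities, or for losses that distinguish between the unpredicted labels. For such losses we have only Theorem 4.

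## Appendix A. Examples of Loss Functions

We prove Corollary 8. In this appendix, constants may depend on $t$, and $L=\log(1/\varepsilon)$. We use the known approximate degree of OR (Buhrman et al., 1999; see also de Wolf, 2008):

> For $D\ge1$ and $0<\varepsilon\le1/3$, the least degree of a real polynomial $Q$ with $Q(0)=1$ and $|Q|\le\varepsilon$ on $\{1,\dots,D\}$ is $\Theta(\min\{D,\sqrt{DL}\})$.

For all three metrics, $\varphi_\emptyset=0$. For $J\neq\emptyset$ we have $\varphi_J(K)=\alpha/(b+K)$ with integers $1\le\alpha\le b\le2t$. The pair $(\alpha,b)$ is $(|J|,|J|)$ for recall, $(2|J|,t+|J|)$ for $F_1$, and $(|J|,t)$ for Jaccard.

**Global approximation.** For $J\ne\emptyset$, $D\ge1$ and small $\varepsilon$, the least $n\ge1$ with $E_n(\varphi_J;\{0,\dots,D\})\le\varepsilon$ satisfies
$$n=\Theta(\min\{D,\sqrt{DL}\}). \tag{4}$$
For the upper bound, take $Q$ for the range $D+b$ and use the polynomial $\alpha(1-Q(K+b))/(K+b)$.

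For the lower bound, put $D'=\lfloor D/b\rfloor+1$. Restricting to multiples of $b$ and rescaling gives a polynomial $P$ of degree at most $n$ within $2t\varepsilon$ of $1/(1+K)$ on $\{0,\dots,D'-1\}$. Let $h=\lceil\sqrt{D'}\rceil$ and define
$$Z(x)=\Big(\frac{\sin h\vartheta}{h\sin\vartheta}\Big)^2,\qquad \sin^2\vartheta=x/D'.$$
This is a polynomial of degree $h-1$ with $Z(0)=1$ and $0\le Z(x)\le1/x$ on $[1,D']$. Hence $Z(x)(1-xP(x-1))$ equals one at zero and is at most $2t\varepsilon$ in absolute value on $\{1,\dots,D'\}$. It follows that $n+h\ge c\min\{D',\sqrt{D'L}\}$. If $D'$ and $L$ exceed a large constant, the term $h$ can be absorbed. For bounded $D'$, the bound $n\ge1$ suffices. This proves (4).

**Sufficiency.** Approximating each $\varphi_J$ with degree $n$ approximates $f^*$ with degree $n+t$. Thus (4) and Theorem 4 give the first two terms of the minimum.

For the third, let $k$ be a sufficiently large constant multiple of $L/p$. A window $W(a,\sqrt k)$ with $a\le10\sqrt k$ lies in $[0,121k/p]$. There, by (4), degree $k$ gives error at most $\varepsilon/4$. Any other window lies in an interval $[K_0,1.21K_0]$, where the geometric series for $\varphi_J$ at $K_0$ gives error at most $e^{-k}\le\varepsilon/4$. Now (3) yields $A_{k'}\le2B_{k'}\le\varepsilon$ for some $k'=O(L/p)$.

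**Necessity.** Suppose $A_k\le\varepsilon$, fix $J\neq\emptyset$, and put $D=\min\{s,\lfloor k/p\rfloor\}$. By (2), applied to the window at $a=0$,
$$E_{150k}(\varphi_J;\{0,\dots,D\})\le4\varepsilon.$$
So $k\ge c\min\{D,\sqrt{DL}\}$ by (4). If $D=s$, we are done. Otherwise $D\ge k/(2p)$, and either $k\ge c'L/p$ or $p\ge c'$.

In the last case we may assume $k<s$. Restrict the loss to $k+1$ unpredicted labels. The $(k+1)$-st finite difference, divided by $2^{k+1}$ and spread uniformly over the sets of each size, has norm one and annihilates polynomials of degree at most $k$. The restricted loss therefore has approximation error at least
$$2^{-k-1}\,\frac{\alpha\,(k+1)!}{b(b+1)\cdots(b+k+1)}\ge c\,4^{-k}.$$
Theorem 4 gives $\varepsilon\ge c''8^{-k}$. Hence $k=\Omega(L)=\Omega(L/p)$. The lower bound for $B_k$ follows from (1). $\blacksquare$

## Appendix B. Theorems and Proofs

This appendix proves Theorem 7. We repeatedly use the inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ for complex $z$.

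### B.1 A Mask that Hides a Window

We prove the first inequality of (2). Put $n=150k$. Fix $J$ and a set $W=W(a,\sqrt k)\cap[0,s]$ with $E_n(\varphi_J;W)>0$. By fixing labels, we may assume that $f^*(\mathbf y)=\varphi_J(|\mathbf y|)$ on $\{0,1\}^s$, where now $s=\max W$. With $\theta=\min\{1,2\sqrt{k/(ps)}\}$, we have
$$s-K\le\theta s\quad\text{for }K\in W,\qquad ps\theta^2\le4k.$$

Let $(\Delta_K)_{K\in W}$ be a dual witness, let $U_K$ be uniform on the sets of size $K$, and put $\Delta=\sum_K\Delta_KU_K$. A moment of order $i$ of $U_K$ equals $\binom Ki/\binom si$, a polynomial of degree $i$ in $K$. Thus $\|\Delta\|=1$, $\Delta$ annihilates polynomials of degree at most $n$, and $\langle\Delta,f^*\rangle=E_n(\varphi_J;W)$. By Lemma 3, it remains to find a $k$-wise independent $\nu$ with $|\nu*\Delta|\le4\nu$.

For $v\ge0$, let $\mu^v$ be the mutually independent mask law with propensity
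$$p_v=\frac{pe^{-v}}{1-p+pe^{-v}}.$$
At a point of size $N$, we have $\mu^{v+v'}/\mu^v=e^{-v'N}(1-p_v+p_ve^{-v'})^{-s}$. Jensen's inequality and $e^{-v'}\le1-v'+v'^2/2$ give, for $v'\ge0$,
$$\exp\big(v'(p_vs-N)-psv'^2/2\big)\le\frac{\mu^{v+v'}}{\mu^v}\le\exp\big(v'(p_vs-N)\big). \tag{5}$$
Set $\tau=4\theta$ and $\eta=2^{-n}e^{56k}\le e^{-42k}$.

**Step 1: a pointwise bound.** We claim that for every $v\ge0$,
$$|\mu^v*\Delta|\le\mu^v+\eta\,\mu^{v+\tau}. \tag{6}$$
Fix $\mathbf y$ of size $N$, and write $r=p_v$ and $x=\theta(rs-N)$. For $d=s-K$,
$$L_d:=\frac{(\mu^v*U_K)(\mathbf y)}{\mu^v(\mathbf y)}=(1-r)^{-d}\frac{\binom{s-N}d}{\binom sd}\le\Big(\frac{1-N/s}{1-r}\Big)^d.$$
If $x<0$, then $L_d\le1$ and (6) holds.

Suppose $x\ge0$ and put $\xi_j=(r-y_j)/(1-r)$. Then $L_d$ is the average of $\prod_{j\in I}(1+\xi_j)$ over the sets $I$ of size $d$. Expanding the product gives
$$L_d=\sum_{i=0}^s\frac{\binom di}{\binom si}\,\sigma_i,\qquad\text{where}\quad\sum_i\sigma_i\zeta^i=\prod_{j=1}^s(1+\zeta\xi_j).$$
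Since $r\le1/2$ and $N\le rs$, we have $|\sum_j\xi_j|\le2(rs-N)$ and $\sum_j\xi_j^2\le3rs$. Cauchy's estimate on $|\zeta|=2\theta$ yields
$$|\sigma_i|\le(2\theta)^{-i}e^{4x+24k}.$$
The witness annihilates the terms with $i\le n$, and $\binom di/\binom si\le\theta^i$. Therefore
$$\frac{|(\mu^v*\Delta)(\mathbf y)|}{\mu^v(\mathbf y)}\le2^{-n}e^{4x+24k}.$$
By (5), $\mu^{v+\tau}/\mu^v\ge e^{4x-32k}$, and (6) follows.

**Step 2: adding a tail.** Define $\Gamma=\sum_{j\ge0}\eta^j\mu^{j\tau}$. By (6), $|\Gamma*\Delta|\le2\Gamma$.

For $0\le v'\le\tau/2$ and $x$ as in Step 1, inequality (5) gives $\mu^{v+v'}/\mu^v\le e^{2\max\{x,0\}}$. By the arithmetic-geometric mean inequality,
$$1+\eta e^{4x-32k}\ge\sqrt\eta\,e^{-16k}e^{2\max\{x,0\}}.$$
With $H=\eta^{-1/2}e^{16k}$, it follows that $\mu^{v+v'}\le H(\mu^v+\eta\mu^{v+\tau})$. Using this at $v=0$ and $v=\tau$, together with (6), we obtain
$$\mu^{v'}\le H\Gamma,\qquad|\mu^{v'}*\Delta|\le2H\Gamma\qquad\text{for }0\le v'\le\tau/2. \tag{7}$$

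**Step 3: correcting the moments.** Choose $v_0,\dots,v_k\in[0,\tau/2]$ so that the points $p_{v_i}$ are equally spaced from $p_{\tau/2}$ to $p$. Let $\ell_0,\dots,\ell_k$ be their Lagrange basis polynomials.

The function $v\mapsto p_v$ is decreasing and convex, because $p\le1/2$. Hence $p-p_{j\tau}\le2j(p-p_{\tau/2})$ for $j\ge1$, and
$$\sum_i|\ell_i(p_{j\tau})|\le\sum_i\frac{(2jk)^k}{i!\,(k-i)!}\le(4ej)^k\le e^{3kj}.$$
Put
$$c_i=\sum_{j\ge1}\eta^j\ell_i(p_{j\tau}),\qquad \nu=\Gamma-\sum_ic_i\mu^{v_i}.$$
Interpolation is exact up to degree $k$. So every moment of $\nu$ of order $d\le k$ equals $p^d$, including its total mass. Moreover,
$$H\sum_i|c_i|\le2H\eta e^{3k}=2\sqrt\eta\,e^{19k}\le\tfrac13.$$
By (7), $\nu\ge\frac23\Gamma\ge0$ and $|\nu*\Delta|\le\frac83\Gamma\le4\nu$. This is the required mask law. $\blacksquare$

### B.2 Polynomial Estimates

For $a\ge0$ and complex $x$ with $\operatorname{Re}x\ge0$,
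$$|x^2-a^2|\ge|x-a|\max\{a,|x-a|\}. \tag{8}$$

**Lemma 10 (Growth).** Let $P$ have degree at most $m$ and less than $|W(a,u)|$, and suppose $|P|\le1$ on $W(a,u)$. Then for all complex $x$,
$$|P(x^2/p)|\le C^m(1+|x-a|/u)^{2m}.$$

*Proof.* We may assume $d=\deg P\ge1$. The window consists of $D+1\ge d+1$ consecutive integers. They lie in a real interval of length $\Lambda=u(2a+u)/p\le D+2\le3D$.

Interpolate at $d+1$ of these integers with spacing $h=\lfloor D/d\rfloor\ge\Lambda/(6d)$. This gives
$$|P(z)|\le\frac1{d!}\Big(\frac{2(|z-a^2/p|+\Lambda)}h\Big)^d\le\big(12e(1+|z-a^2/p|/\Lambda)\big)^d.$$
Finally, $1+|x^2-a^2|/(u(2a+u))\le(1+|x-a|/u)^2$. $\blacksquare$

For a function $P$ of the label count, the estimator of Schultheis and Babbar is
$$\widetilde P(N)=\sum_{K=0}^N\binom NKp^{-K}(1-1/p)^{N-K}P(K).$$
It sends $\binom Ki$ to $p^{-i}\binom Ni$. For polynomials of degree at most $m$, it is therefore unbiased under $m$-wise independence.

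**Lemma 11 (Size of the Unbiased Estimate).** If $m\ge1$ and $\deg P\le m$, then
$$|\widetilde P(N)|\le C^m\max\big\{|P(x^2/p)|:\ x\in\mathbb C,\ |x-\sqrt N|\le\sqrt{2m}\big\}.$$

*Proof.* Taylor expansion at $N/p$ gives $\widetilde P(N)=\sum_{i\le m}P^{(i)}(N/p)\,b_i$, where
$$\sum_ib_i\zeta^i=e^{-\zeta N/p}\big(1+(e^\zeta-1)/p\big)^N.$$
For $|\zeta|\le p$, the right side has modulus at most $\exp(3N|\zeta|^2/p^2)$. With $\varrho=p\sqrt{m/(N+m)}$, Cauchy's estimate gives $|b_i|\le e^{3m}\varrho^{-i}$.

Since $i!\le m^i$, a second application of Cauchy's estimate gives
$$|P^{(i)}(N/p)|\le\varrho^{i}\max_{|z-N/p|\le m/\varrho}|P(z)|.$$
Each such $z$ equals $x^2/p$ with $\operatorname{Re}x\ge0$ and $|x^2-N|\le\sqrt{m(N+m)}$. By (8), $|x-\sqrt N|\le\sqrt{2m}$. $\blacksquare$

**Lemma 12 (Concentration).** Let $m\ge1$, and let $N$ be a sum of $K$ Bernoulli variables with mean $p$ that are $(2m+2)$-wise independent. Then
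$$\mathbb E\big(1+|\sqrt N-\sqrt{pK}|/\sqrt m\big)^{2m+2}\le C^m.$$

*Proof.* Put $r=2m+2$ and $\lambda=pK$. The moment $\mathbb E(N-\lambda)^r$ is the same as for a binomial variable. For that variable, $\mathbb E\cosh(\zeta(N-\lambda))\le e^{\lambda\zeta^2}$ when $0\le\zeta\le1$. Taking $\zeta=\sqrt{r/(\lambda+r)}$ gives
$$\mathbb E(N-\lambda)^r\le e^r\big(r(\lambda+r)\big)^{r/2}.$$
By (8),
$$\frac{|\sqrt N-\sqrt\lambda|}{\sqrt r}\le1+\frac{\sqrt2\,|N-\lambda|}{\sqrt{r(\lambda+r)}}.$$
The claim follows because $r\le4m$. $\blacksquare$

### B.3 Smoothing the Loss

The next lemma joins the local polynomials with a Jackson-type kernel.

**Lemma 13 (Smoothing).** Fix $J$, $n\ge1$ and $0<u\le\sqrt{ps}$. There is an even entire function $\Phi$, real on $\mathbb R$, with the following properties.

- **(a)** $|\Phi(\sqrt{pK})-\varphi_J(K)|\le\omega(n,u)+e^{-n}/2$ for $K=0,\dots,s$.
- **(b)** $|\Phi(x)|\le C^n\exp(Cn|\operatorname{Im}x|/u)$ for all complex $x$.
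- **(c)** For all $m\ge1$, $a\ge0$, $U>0$ and $R\ge2$, some real polynomial $P$ of degree at most $m$ satisfies
$$|\Phi(\sqrt{pK})-P(K)|\le R^{-m}C^n\exp(CRnU/u)\qquad\text{on }W(a,U).$$

*Proof.* For real $b$ with $|b|\le\sqrt{ps}+u/2$, let $a_b$ be the point of $[0,\sqrt{ps}-u]$ nearest to $|b|-u/2$. Then $|a_b-|b||\le3u/2$. The window $W(a_b,u)$ lies in $[0,s]$ and contains every $K\le s$ with $|\sqrt{pK}-b|\le u/2$.

Let $P_b$ be a best approximation of degree at most $n$ to $\varphi_J$ on this window. We choose its degree less than the size of the window, and use one fixed polynomial for each of the finitely many windows. Put $P_b=0$ if the window is empty or $|b|>\sqrt{ps}+u/2$. Since $|P_b|\le2$ on its window, Lemma 10 and evenness in $x$ give
$$|P_b(x^2/p)|\le C^n(1+|x-b|/u)^{2n}. \tag{9}$$

Let $\kappa\ge2$ be a constant to be chosen, and write $\operatorname{sinc}z=(\sin z)/z$. Define
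$$G(x)=\frac{\kappa\operatorname{sinc}^{4n}(\kappa x/u)}{u\int_{\mathbb R}\operatorname{sinc}^{4n}(z)\,dz},\qquad\Phi(x)=\int_{\mathbb R}G(x-b)\,P_b(x^2/p)\,db.$$
On the real line, $G$ is a probability density. The integral in its denominator is at least $2^{-4n}$. The function $\Phi$ is entire, even, and real on $\mathbb R$.

For (a), put $x=\sqrt{pK}$. The range $|b-x|\le u/2$ contributes at most $\omega(n,u)$ to the error. By (9), the rest contributes at most
$$C^n\int_{\kappa/2}^\infty z^{-4n}(3z/\kappa)^{2n}\,dz\le(C/\kappa^2)^n,$$
with $C$ independent of $\kappa$. Fix a universal $\kappa$ for which this is at most $e^{-n}/2$.

For (b), combine (9) with $|\operatorname{sinc}z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$. This gives
$$|\Phi(x)|\le C^ne^{4\kappa n|\operatorname{Im}x|/u}\int_{\mathbb R}(1+|z|)^{-2n}\,dz.$$

For (c), note that $\lambda\mapsto\Phi(\sqrt\lambda)$ is entire because $\Phi$ is even. On the window, $|pK-a^2|\le U(2a+U)$. On the disc $|\lambda-a^2|\le RU(2a+U)$, inequality (8) gives $|\sqrt\lambda-a|\le3RU$ for the root with nonnegative real part. By (b) and Cauchy's estimate, the Taylor polynomial of degree $m$ at $a^2$ has the stated error. $\blacksquare$

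*Proof of the second inequality of (2).* If $ps<k$, one window of width $\sqrt k$ covers $\{0,\dots,s\}$. Then $\omega_{k'}\le\omega(150k,\sqrt k)$ for all $k'\ge150k$.

Otherwise apply Lemma 13 with $n=150k$, $u=\sqrt k$, $m=k'$, $U=\sqrt{k'}$ and $R=2$. It gives
$$\omega_{k'}\le\omega(150k,\sqrt k)+e^{-150k}/2+2^{-k'}C^ke^{C\sqrt{kk'}}.$$
For $k'\ge C_0k$ with $C_0$ large enough, the last two terms sum to at most $e^{-k}$. $\blacksquare$

### B.4 Construction of the Surrogate

We prove (3). If $ps<k$, then $f^*$ is within $\omega_k$ of a polynomial of degree at most $k+t$, and Theorem 4 applies. Assume from now on that $ps\ge k$.

**Unpredicted labels.** Fix $J$, and let $\Phi_J$ come from Lemma 13 with $n=k$ and $u=\sqrt k$. For $j\ge0$, part (c) gives a polynomial $P_j$ of degree at most $m$ whose error on $W(j\sqrt m,2\sqrt m)$ is at most
$$\delta=R^{-m}C^ke^{CR\sqrt{km}}.$$
The values of $R$ and $m$ are chosen below. Define
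$$g_J(N)=\widetilde P_{j(N)}(N),\qquad j(N)=\lfloor\sqrt{N/m}\rfloor.$$

Consecutive polynomials differ by at most $2\delta$ on $W((j+1)\sqrt m,\sqrt m)$, which contains more than $m$ integers. Lemmas 10 and 11 give
$$|\widetilde P_{j+1}(N)-\widetilde P_j(N)|\le\delta\,C^m\big(1+|\sqrt N-(j+1)\sqrt m|/\sqrt m\big)^{2m}. \tag{10}$$

Let $K$ be the true count and $N$ the observed count. Put $j_0=\lfloor\sqrt{pK/m}\rfloor$ and $V=1+|\sqrt N-\sqrt{pK}|/\sqrt m$. Passing from $j_0$ to $j(N)$ takes at most $V$ steps. At each step, the point $(j+1)\sqrt m$ in (10) lies between $\sqrt N$ and $\sqrt{pK}$. Therefore
$$|g_J(N)-\widetilde P_{j_0}(N)|\le\delta\,C^mV^{2m+1}.$$

Under $(2m+2)$-wise independence, $\mathbb E\widetilde P_{j_0}(N)=P_{j_0}(K)$, which is within $\delta$ of $\Phi_J(\sqrt{pK})$. Lemma 12 now gives
$$|\mathbb Eg_J(N)-\Phi_J(\sqrt{pK})|\le\delta\,C_1^m, \tag{11}$$
where $C_1\ge1$ is universal and does not depend on $R$. Choose $R=2C_1$. Then choose $m=C_2(k+t)$, with a universal integer $C_2$ so large that
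$$\delta\,C_1^m=2^{-m}C^ke^{2CC_1\sqrt{km}}\le3^{-t}e^{-k}/2.$$

**Predicted labels.** Define
$$\chi_J(\mathbf y)=\prod_{j\in J}\frac{y_j}p\prod_{j\in S\setminus J}\Big(1-\frac{y_j}p\Big),\qquad g(\mathbf y)=\sum_{J\subseteq S}\chi_J(\mathbf y)\,g_J(|\mathbf y\setminus S|).$$
Fix a true label vector with $\mathbf y^*\cap S=J^*$ and $|\mathbf y^*\setminus S|=K$. Let the mask be $(2m+2+t)$-wise independent. Its coordinates in $S$ are then mutually independent, so
$$\mathbb E\chi_J(\mathbf Y)=\mathbb 1\{J=J^*\},\qquad\mathbb E\sum_J|\chi_J(\mathbf Y)|=(3-2p)^{|J^*|}\le3^t.$$

Conditionally on those coordinates, the remaining mask is $(2m+2)$-wise independent with propensity $p$. Thus (11) holds conditionally, and
$$|\mathbb Eg(\mathbf Y)-\Phi_{J^*}(\sqrt{pK})|\le e^{-k}/2.$$
Together with Lemma 13(a), this bounds the absolute bias of $g$ by $\omega_k+e^{-k}$. Taking $C_0\ge2C_2+3$ and using (1) proves (3), which completes the proof of Theorem 7. $\blacksquare$
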